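# A POSITIVE FINITE-DIMENSIONAL REPRESENTATION FOR VECTORS OF MEANS OF A DIRICHLET PROCESS

Claude

*Autonomous unpublished manuscript*

The law of a vector of $d$ means of a Dirichlet process is studied under the sole assumption that the means are finite. Four results are obtained. (i) The vector is distributed as the vector of means of an explicit random probability measure, determined by $n\le d+2$ quaternions and at most $n$ atoms, whose joint law has an explicit nonnegative density. (ii) For piecewise Lipschitz integrands on the real line the atoms are absent, and the joint distribution function is the integral of a nonnegative function on $\mathbb R^{4n}$. (iii) As a function of the total mass $a$, the law is a mixture of a family free of $a$, with respect to the gamma distribution of shape $2d+2$ and rate $a$. This gives comparison and tail inequalities that hold for every base measure. (iv) All this follows from a representation of the infinitely divisible laws of the Bondesson class that have no Gaussian part and whose Lévy measure lies in a pointed cone and is infinite off every hyperplane through the origin. That representation also applies to stable vectors and to Pitman–Yor means.

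*AMS subject classifications.* Primary 62F15, 60E07; secondary 60G57, 62E15.

*Key words and phrases.* Dirichlet process, vector of linear functionals, Bondesson class, stochastic representation, Study determinant.

## 1. Introduction

Regazzini, Guglielmi and Di Nunno (2002) sought exact distributions of means of a Dirichlet process, in a form that permits evaluation with a guaranteed error. They succeeded for one mean, extending Cifarelli and Regazzini (1990). For several means they obtained an alternating sum of oscillatory Fourier integrals, proved absolute convergence in dimension two, and left the multidimensional laws for further study.

Later work on joint laws has also relied on transforms. Kerov and Tsilevich (2004) treat the Markov–Krein identity in several variables. Lijoi and Regazzini (2004) use Lauricella functions and establish absolute continuity. Dolera and Favaro (2026) invert a transform of the joint law of the mean and the variance, for total mass at least $2$ and under regularity conditions on the base measure. General probabilistic descriptions, on the other hand, involve an infinite series [Sethuraman (1994)] or a coupling algorithm of random length [Guglielmi, Holmes and Walker (2002), Devroye and James (2011)]. Finite descriptions are available for special one-dimensional base measures; see James, Roynette and Yor (2008).

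Univariate stable laws have a description of a better kind. By the formulas of Kanter (1975) and Chambers, Mallows and Stuck (1976), a stable variable is an explicit function of a finite-dimensional random element with an explicit density. We know of no published counterpart for a general vector of Dirichlet means. The present paper provides one, and has three aims:

1. To represent a large class of multivariate infinitely divisible laws in this way, the ingredients being integrals of rational functions against the measure that parametrizes the law;
2. To deduce a formula free of cancellation for the law of any finite vector of Dirichlet means;
3. To determine how this law depends on the total mass, uniformly in the base measure.

The random element is a vector of quaternions. Positivity comes from the fact that the Study determinant of a quaternionic matrix is nonnegative. The proof borrows two techniques. The first is that of weighted integral formulas in complex analysis [Berndtsson and Andersson (1982), Andersson (2003)], which Berndtsson and Passare (1989) used to write functions as superpositions of exponentials. The second consists of the energy estimates of Bedford and Taylor (1982), in the quaternionic calculus of Alesker (2003) and Wan and Wang (2014). The versions needed here are proved in full.

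Section 2 fixes the notation and places gamma functionals in the Bondesson class. Section 3 states the main result, Proposition 2. Section 4 applies it to vectors of means and gives examples. Section 5 deals with the total mass. The proof of the main result is completed in the Appendix.

## 2. Preliminary basic results

### 2.1. Notation

Let $\alpha$ be a finite nonzero measure on a Polish space $\mathbb X$. Write $\xi_\alpha$ for the gamma random measure with parameter $\alpha$, and $\xi_{1\alpha}=\xi_\alpha/\xi_\alpha(\mathbb X)$ for the Dirichlet process, which is independent of $\xi_\alpha(\mathbb X)$. Throughout, $\psi:\mathbb X\to\mathbb R^d$ is measurable and

$$\int\log(1+|\psi|)\,d\alpha<\infty. \tag{1}$$

Condition (1) is necessary and sufficient for the almost sure existence of the vector of means $\xi_{1\alpha}(\psi)=\int\psi\,d\xi_{1\alpha}$ [Feigin and Tweedie (1989)].

The quaternions $\mathbb H$ are identified with $\mathbb R^4$. For $s\in\mathbb H^n$ and $x\in\mathbb R^n$, put $s\cdot x=\sum_l s_lx_l\in\mathbb H$. A square quaternionic matrix can be written as $A+Bj$ with $A,B$ complex. Its Study determinant is

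$$\operatorname{Sdet}(A+Bj)=\det\begin{pmatrix}A&B\\-\bar B&\bar A\end{pmatrix}.$$

It is nonnegative, and it vanishes exactly when the matrix is singular [Aslaksen (1996)]. A closed convex cone is called *pointed* if it contains no line.

### 2.2. Gamma functionals and the Bondesson class

Let $\tau$ be a measure on $\mathbb R^n\setminus\{0\}$ such that:

- **(H1)** $\int\min(1,|x|^2)\,\tau(dx)<\infty$;
- **(H2)** $\tau\{x:v\cdot x\ne0\}=\infty$ for every $v\in\mathbb R^n\setminus\{0\}$;
- **(H3)** $\tau$ is carried by a pointed cone.

Choose a centering function $c$ with $\int|x|\,|c(x)-\mathbb I_{\{|x|\le1\}}|\,\tau(dx)<\infty$. For $a>0$, let $Y_a$ be a random vector with

$$\mathsf E\,e^{iv\cdot Y_a}=\exp\Big\{a\int\Big(\frac1{1-iv\cdot x}-1-iv\cdot x\,c(x)\Big)\tau(dx)\Big\}. \tag{2}$$

Its Lévy measure is the mixture, with respect to $a\tau$, of the laws of $Gx$, where $G$ is standard exponential. Under (H1) alone, (2) describes, up to translation, the laws of the Bondesson class without Gaussian part [Barndorff-Nielsen, Maejima and Sato (2006)].

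**PROPOSITION 1.** *There is a function $f:\mathbb X\to\mathbb R^n$, with $f_1\equiv1$ and $n\le d+2$, such that:*

(a) *each $\psi_i$ is $\alpha$-a.e. a linear combination of $f_1,\dots,f_n$;*

(b) *the image $\tau$ of the measure $t^{-1}dt\,\alpha(dz)$ on $(0,1)\times\mathbb X$, under $(t,z)\mapsto tf(z)$, satisfies* (H1)–(H3);

(c) *with this $\tau$ and $c\equiv0$, $Y_a$ has the law of $\xi_{a\alpha}(f)$.*

*If every $\psi_i$ is bounded below, one can take $n\le d+1$.*

PROOF. The vector $(1,\psi,|\psi|)$ lies in the pointed cone $\{(t,v,r):t\ge0,\ |v|\le r\}$. If $\psi_i\ge-b$ for all $i$, use instead $(1,\psi)$, which lies in $\{(t,v):t\ge0,\ v_i\ge-bt\}$. Let $f$ be a maximal subfamily of the components that contains $1$ and is linearly independent modulo $\alpha$-null sets. Then (a) holds.

Almost all values of $f$ lie in the preimage of the cone under an injective linear map, which gives (H3). Linear independence gives (H2). Since $\int_0^1\min(1,t|f|)\,dt/t=1+\log|f|$, condition (1) gives (H1) and permits $c\equiv0$. Finally, integration in $t$ turns (2) into $\exp\{-a\int\log(1-iv\cdot f)\,d\alpha\}$. This is the characteristic function of $\xi_{a\alpha}(f)$; see Proposition 10 of Regazzini, Guglielmi and Di Nunno (2002). □

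## 3. The representation

### 3.1. Basic tools

For $s\in\mathbb H^n$, define

$$U(s)=\int\frac{|s\cdot x|^2}{|1-s\cdot x|^2}\,\tau(dx),\qquad y(s)=\int x\Big(\frac1{|1-s\cdot x|^2}-c(x)\Big)\tau(dx). \tag{3}$$

Let $0\le m\le n$, and let $\mathbf x=(x^{(1)},\dots,x^{(m)})$ be linearly independent vectors of $\mathbb R^n$. The affine space

$$A(\mathbf x)=\{s\in\mathbb H^n:\ s\cdot x^{(1)}=\dots=s\cdot x^{(m)}=1\}$$

has real dimension $4(n-m)$, and $ds$ denotes its Lebesgue measure. Let $x^\perp\in\mathbb R^{n-m}$ be the projection of $x$ on the orthogonal complement of $\mathbf x$, written in an orthonormal basis. Put

$$D(s;\mathbf x)=\operatorname{Sdet}\int x^\perp(x^\perp)^{\mathsf T}\,\frac{1-s\cdot x}{|1-s\cdot x|^4}\,\tau(dx). \tag{4}$$

For $m=0$ we have $A=\mathbb H^n$ and $x^\perp=x$. For $m=n$, $A(\mathbf x)$ is a point of unit mass and the empty determinant is $1$. We set $D=0$ wherever an integral in (3) or (4) fails to converge absolutely.

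Consider configurations $(m,\mathbf x,s,g)$ with $s\in A(\mathbf x)$ and $g\in(0,\infty)^m$. On them define the measure

$$\Lambda=\sum_{m=0}^n\frac{D(s;\mathbf x)}{m!\,\pi^{2(n-m)}}\;ds\prod_{i=1}^m\tau(dx^{(i)})\,dg_i \tag{5}$$

and the functions

$$T=U(s)+\sum_{i=1}^mg_i,\qquad W=y(s)+\sum_{i=1}^mg_ix^{(i)}.$$

### 3.2. Main result

**PROPOSITION 2.** *Assume* (H1)–(H3). *For every $a>0$, the measure $a^{2n}e^{-aT}\Lambda$ is a probability measure. Under it, $W$ has the law of $Y_a/a$, and $T$ has the gamma distribution with shape $2n$ and rate $a$.*

PROOF. The assertions on the total mass and on $W$ are proved for $a=1$ in the Appendix. Apply them to $a\tau$. This multiplies $U$ and $y$ by $a$, $D$ by $a^{2(n-m)}$, and $\tau^{\otimes m}$ by $a^m$. Replacing $g$ by $ag$ gives a further factor $a^m$ and turns $(T,W)$ into $(aT,aW)$. The two assertions follow for every $a$. Finally, the identity $\int e^{-aT}d\Lambda=a^{-2n}$ shows that the image of $\Lambda$ under $T$ is $t^{2n-1}dt/\Gamma(2n)$. □

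REMARK 1. An elementary case illustrates (5) and shows why (H2) is needed. Let $n=1$, $\tau=b\delta_1$ and $c\equiv0$. Only $m=0$ contributes. With $v=\sqrt b\,(1-s)^{-1}$ we get $W=|v|^2$ and

$$e^{-T}\Lambda=b|v|^{-2}\,\pi^{-2}e^{-|v-\sqrt b|^2}\,dv.$$

By the formula for the noncentral chi-square density, $W$ has density $e^{-y-b}\sqrt{b/y}\,I_1(2\sqrt{by})$. This is exactly the absolutely continuous part of the compound Poisson law of $Y_1$. The atom at $0$, which (H2) excludes, is missing.

## 4. The distribution of a vector of means of a Dirichlet process

### 4.1. The general case

Take $f$ and $\tau$ from Proposition 1. For $w\in\mathbb H\setminus[1,\infty)$, put

$$\Phi(w)=\int_0^1\frac{dt}{|1-tw|^2}=\frac{\arg(1-w)}{|\operatorname{Im}w|}.$$

Here $\arg(1-w)\in[0,\pi)$ is the angle between $1-w$ and $1$, and $\Phi(w)=1/(1-w)$ for real $w<1$. Regard the gradient $\nabla\Phi\in\mathbb R^4$ as a quaternion. Integration in $t$ turns (3) and (4) into

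$$\begin{aligned}
y(s)&=\int f\,\Phi(s\cdot f)\,d\alpha,\\
U(s)&=\int\big\{\log|1-s\cdot f|+\operatorname{Re}(s\cdot f)\,\Phi(s\cdot f)\big\}\,d\alpha,\\
D(s;\mathbf x)&=\operatorname{Sdet}\Big(\frac12\int f^\perp(f^\perp)^{\mathsf T}\,\nabla\Phi(s\cdot f)\,d\alpha\Big).
\end{aligned} \tag{6}$$

In (5), write $x^{(i)}=t_if(z_i)$ and replace $\tau(dx^{(i)})$ by $t_i^{-1}dt_i\,\alpha(dz_i)$.

**PROPOSITION 3.** *Assume* (1). *Draw a configuration from $e^{-T}\Lambda$, and put*

$$\zeta(dz)=\Phi(s\cdot f(z))\,\alpha(dz)+\sum_{i=1}^mg_it_i\,\delta_{z_i}(dz).$$

*Then $\zeta(\psi)/\zeta(\mathbb X)$ has the same law as $\xi_{1\alpha}(\psi)$.*

PROOF. We have $\zeta(f)=W$, which is distributed as $\xi_\alpha(f)$ by Propositions 1 and 2. The components of $(1,\psi)$ are linear combinations of those of $f$. □

Thus, as far as $d$ given means are concerned, the infinitely many atoms of the process can be replaced exactly by one density from a finite-dimensional family and at most $d+2$ atoms.

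### 4.2. Means on the real line

Call $\psi$ *piecewise Lipschitz* if $\mathbb R$ is a countable union of Borel sets on each of which $\psi$ is Lipschitz.

**PROPOSITION 4.** *Let $\mathbb X=\mathbb R$, and let $\psi$ be piecewise Lipschitz and satisfy* (1). *Then only the term $m=0$ is present in* (5). *Consequently $\pi^{-2n}e^{-U}D$ is a probability density on $\mathbb H^n$, and for every Borel set $B\subset\mathbb R^d$,*

$$P\{\xi_{1\alpha}(\psi)\in B\}=\frac1{\pi^{2n}}\int_{\mathbb H^n}\mathbb I_B\Big(\frac{\int\psi\,\Phi(s\cdot f)\,d\alpha}{\int\Phi(s\cdot f)\,d\alpha}\Big)\,e^{-U(s)}D(s)\,ds. \tag{7}$$

PROOF. Let $\nu$ be the restriction of $t^{-1}dt\,\alpha(dz)$ to $(0,1)\times B_0$, where $B_0$ is one of the pieces. By the differentiation theorem for Radon measures in the plane [Mattila (1995), Theorem 2.12], Lebesgue measure has a finite derivative with respect to $\nu$ at $\nu$-almost every point $b$. At such a point, $\nu\{b':|b'-b|\le r\}\ge Cr^2$ for some $C>0$ and all small $r$. Hence $\int|b'-b|^{-2}\nu(db')$ diverges on every neighborhood of $b$.

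The map $x(t,z)=tf(z)$ is Lipschitz on bounded subsets of $(0,1)\times B_0$. If $s\cdot x(b)=1$, then $|1-s\cdot x(b')|=O(|b'-b|)$, and so $U(s)=\infty$. Thus the terms with $m\ge1$ vanish, and (7) follows from Proposition 3. □

REMARK 2. Positivity gives a simple control of numerical error. Let $p$ and $q$ be lower bounds for the integral (7) with $B$ and $B^c$ respectively, obtained for instance from a bounded region. Then the exact probability lies in $[p,1-q]$, and no estimate of the neglected region is needed. We make no claim about the cost of such a computation.

EXAMPLES. (a) *The variance.* Let $\alpha$ have at least three support points in $\mathbb R$ and a finite logarithmic moment. The function $f(z)=(1,z,z^2)$ takes values in the pointed cone $\{x:x_1,x_3\ge0,\ x_2^2\le x_1x_3\}$, so it has properties (a)–(c) of Proposition 1. The variance $V$ of $\xi_{1\alpha}$ therefore satisfies, for every total mass,

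$$P\{V\le v\}=\pi^{-6}\int_{\mathbb H^3}\mathbb I\{y_1y_3-y_2^2\le vy_1^2\}\,e^{-U}D\,ds.$$

(b) *Queues.* The functionals of Conti (1999) involve the means of $z,r_1^z,\dots,r_d^z$, with $\alpha$ carried by $\mathbb N$. Every function on $\mathbb N$, extended by zero, is piecewise Lipschitz. Under (1), formula (7) gives their joint law for every $d$.

(c) *Stable vectors.* Let $\tau$ be the image of $t^{-1-\gamma}dt\,\sigma(dv)$, $t>0$, under $(t,v)\mapsto tv$. Here $0<\gamma<2$, and $\sigma$ is a finite measure on unit vectors that lie in a pointed cone and span $\mathbb R^n$. Then $Y_1$ is $\gamma$-stable and Proposition 2 applies. Every nonconstant non-Gaussian stable vector in $\mathbb R^d$ is an affine image of such a $Y_1$ with $n\le d+1$: lift each direction $v$ to $(v,1)$ and pass to the linear span.

Take $c\equiv0$ if $\gamma<1$ and $c\equiv1$ if $\gamma>1$. The map $(\mathbf x,s,g)\mapsto(\mathbf x/r,rs,r^\gamma g)$ multiplies $T$, $W$ and $\Lambda$ by $r^\gamma$, $r^{\gamma-1}$ and $r^{2n\gamma}$. Hence, for $\gamma\ne1$, the vector $T^{1/\gamma-1}W$ is independent of the gamma variable $T$. This is a multivariate analogue of Kanter's factorization.

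(d) *Pitman–Yor means.* Let $0<\gamma<1$ and $\int|\psi|^\gamma d\alpha<\infty$. In Proposition 1, replace $t^{-1}dt$ on $(0,1)$ by $t^{-1-\gamma}dt$ on $(0,\infty)$. Then $Y_1$ is the integral of $f$ against a stable random measure. The Pitman–Yor process with parameters $\gamma$ and $\vartheta>-\gamma$ is obtained by weighting with the total mass to the power $-\vartheta$ and normalizing [Pitman and Yor (1997)]. Its means of $f$ are therefore distributed as $W/W_1$ under the probability measure proportional to $W_1^{-\vartheta}e^{-T}\Lambda$.

## 5. Dependence on the total mass

In this section $\alpha$ is a probability measure, $\mu_a$ is the law of $\xi_{1,a\alpha}(\psi)$, and $k=2d+2$. For nonatomic $\alpha$, Dirichlet processes with different total masses have mutually singular laws [Korwar and Hollander (1973)]. For integrable $\psi$, the laws $\mu_a$ decrease in the convex order [Letac and Piccioni (2014)]. The next result says that $d$ means never carry more information about $a$ than one gamma variable of shape $k$.

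**PROPOSITION 5.** *Assume* (1). *There is a probability kernel $(\nu_t)_{t>0}$ on $\mathbb R^d$, not depending on $a$, such that*

$$\mu_a=\int_0^\infty\nu_t\,\frac{a^kt^{k-1}e^{-at}}{\Gamma(k)}\,dt,\qquad a>0.$$

PROOF. It suffices to find a pair $(T,M)$, with $T$ gamma of shape $k$ and rate $1$, such that

$$\int h\,d\mu_a=a^k\,\mathsf E\big[e^{(1-a)T}h(M)\big] \tag{8}$$

for all $a>0$ and all bounded continuous $h$. Then $\nu_t$ is the conditional law of $M$ given $T=t$.

For bounded $\psi$, use Propositions 1 and 2 with $n\le d+1$. The vector of means is a function of $Y_a$ that is invariant under scaling, and $M$ is the same function of $W$. If $2n<k$, add to $T$ an independent gamma variable of shape $k-2n$.

In general, apply this to $\psi\,\mathbb I_{\{|\psi|\le j\}}$, whose means converge almost surely as $j\to\infty$. The corresponding pairs form a tight sequence. Since the law of $T$ is fixed, the weights $e^{(1-a)T}$ are uniformly integrable. Hence any weak limit point satisfies (8). □

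Define

$$\ell(\sigma)=\sup_v\int\log\{1+v\cdot(\psi-\sigma)\}\,d\alpha,$$

the supremum being over those $v$ for which the argument of the logarithm is nonnegative $\alpha$-a.e. When $a\alpha$ is the counting measure of a sample, $a\ell$ is minus the logarithm of the empirical likelihood ratio of Owen (1990).

**PROPOSITION 6.** *Under* (1), *the following hold.*

(i) *For every Borel set $B$, the function $a\mapsto a^{-k}\mu_a(B)$ is completely monotone. In particular, $\mu_b\le(b/a)^k\mu_a$ for $b>a$.*

(ii) *For all $a,b>0$, the Kullback–Leibler divergence satisfies $\mathrm{KL}(\mu_a\|\mu_b)\le k\{b/a-1-\log(b/a)\}$.*

(iii) *Under $\mu_a$, the variable $2a\ell$ is stochastically smaller than a chi-square variable with $4d+4$ degrees of freedom.*

PROOF. Part (i) is immediate from Proposition 5. The bound in (ii) is the divergence between the two mixing gamma laws, and a Markov kernel does not increase divergence.

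For (iii), let $L$ be an affine function with $L(\psi)$ a.e. bounded below by a positive constant. Put

$$G_L(\sigma)=\int\log L(\psi)\,d\alpha-\log L(\sigma).$$

Rescale $L$ so that $L(\psi)\ge1$. Computing $\mathsf E\exp\{-\xi_{a\alpha}(L(\psi)-1)\}$ directly, and also by conditioning on the Dirichlet process, gives the Markov–Krein identity $\int e^{aG_L}d\mu_a=1$. By (8),

$$\mathsf E\big[e^Te^{a(G_L(M)-T)}\big]=a^{-k}.$$

Letting $a\to\infty$ shows that $G_L(M)\le T$ almost surely.

For each $j$, $G_L(M)$ is continuous in $L$ on the separable set $\{L:L(\psi)\ge1/j\text{ a.e.}\}$. So the inequality holds for all $L$ simultaneously. Taking $L=1+\delta+v\cdot(\,\cdot-M)$ and letting $\delta\downarrow0$ gives $\ell(M)\le T$. Under the weight in (8), $aT$ is gamma with shape $k$ and rate $1$. □

REMARK 3. The exponent in (i) must grow linearly with $d$. If $\psi$ takes $d+1$ affinely independent values, the Dirichlet density shows that $\mu_a(B)$ has order $a^d$ as $a\downarrow0$, for a closed ball $B$ interior to the simplex. The best universal exponent thus lies between $d$ and $2d+2$. We have not determined it.

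## APPENDIX

### A. Three lemmas

Write $s_l=p_l+q_lj$ with $p_l,q_l\in\mathbb C$. A *form* is a function on $\mathbb H^n$ with values in the complex exterior algebra generated by $\theta_l,\theta'_l,\eta_l,\eta'_l$, $1\le l\le n$. Put $\theta_x=\sum x_l\theta_l$, and similarly for the other generators. Define

$$d_0=\sum_l\Big(\theta_l\frac{\partial}{\partial\bar p_l}+\theta'_l\frac{\partial}{\partial\bar q_l}\Big),\qquad d_1=\sum_l\Big(\theta'_l\frac{\partial}{\partial p_l}-\theta_l\frac{\partial}{\partial q_l}\Big),$$

$$\triangle=d_0d_1,\qquad\langle u\rangle=d_0u\,d_1u,\qquad\beta=\sum_l\theta_l\theta'_l.$$

The operators $d_0,d_1$ are anticommuting odd derivations with square zero. They have constant coefficients, so integration by parts applies. All these objects are invariant under real orthogonal changes of coordinates.

Until Lemma 3, only $\theta$ and $\theta'$ occur, and multiples of $\prod\theta_l\theta'_l$ are identified with numbers. For $\gamma=\sum(A_l\theta_l+B_l\theta'_l)$, put $\gamma^*=\sum(\bar A_l\theta'_l-\bar B_l\theta_l)$. For real $u$ we have $(d_0u)^*=d_1u$ and $(d_1u)^*=-d_0u$. If the coefficients of $\gamma_1,\dots,\gamma_n$ are the rows of $A$ and $B$, then

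$$\gamma_1\gamma_1^*\cdots\gamma_n\gamma_n^*=\operatorname{Sdet}(A+Bj)\ge0. \tag{9}$$

Call a two-form *positive* if it belongs to the closed convex cone generated by the forms $\gamma\gamma^*$. Inequalities between two-forms refer to this cone. By (9), a product of $n$ positive forms is nonnegative. The forms $\langle u\rangle$ and $\theta_x\theta'_x$ are positive, and are at most $|\nabla u|^2\beta$ and $|x|^2\beta$. Diagonalizing the real Hessian shows that $\triangle u\ge-C\beta$ when its eigenvalues are at least $-C$. Positivity is preserved when some coordinates are frozen and their generators are set to zero.

**LEMMA 1.** *If $\Gamma$ is a product of $n-r$ positive forms and $\gamma_1,\dots,\gamma_{2r}$ are one-forms, then*

$$|\Gamma\gamma_1\cdots\gamma_{2r}|\le(2r)!\;\Gamma\Big(\sum_i\gamma_i\gamma_i^*\Big)^r.$$

PROOF. By linearity and continuity, assume $\Gamma=\prod\kappa_j\kappa_j^*$. Choose a set $I$ of $r$ indices that maximizes $\Gamma\prod_{i\in I}\gamma_i\gamma_i^*$. If the maximum is zero, then either $\Gamma=0$ or the $\kappa_j$ and $\gamma_i$ have quaternionic rank less than $n$. In both cases the left side vanishes.

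Otherwise $\kappa_j,\kappa_j^*$ and $\gamma_i,\gamma_i^*$ $(i\in I)$ form a basis. Suppose $\gamma_l$ has coordinates $b,b'$ along $\gamma_i,\gamma_i^*$. Replacing $\gamma_i$ by $\gamma_l$ multiplies the maximal product by $|b|^2+|b'|^2$, which is therefore at most $1$. Expanding the left side in this basis bounds it by $(2r)!$ times the maximum. □

Fix a ball $\mathbb B$ centered at the origin. Let $\mathcal U$ be the class of smooth functions $u$, with compact support in $\mathbb B$, such that $0\le u\le1$ and $[u]:=\beta+\triangle u$ is positive. Define

$$J(u)=\sum_{j=0}^n\binom{n+1}{j+1}\int u\,(\triangle u)^j\beta^{n-j}.$$

If $s=(s',r)\in\mathbb H^m\times\mathbb H^k$, then $u(s',\cdot)$ belongs to the analogous class on $\mathbb H^k$. Denote its functional by $J(u;s')$. For $k=0$ this is $u(s')$.

**LEMMA 2.** *For functions in $\mathcal U$, with constants depending only on $n$ and $\mathbb B$:*

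(a) $\int_{\mathbb B}[u_1]\cdots[u_n]=\int_{\mathbb B}\beta^n$. *Moreover, $u^2/2\in\mathcal U$ and $\langle u\rangle\le[u^2/2]$.*

(b) *$J$ is bounded and increasing. If $h=u-v\ge0$, then*

$$\int\big(h[u_1]+\langle h\rangle\big)[u_2]\cdots[u_n]\le C\{J(u)-J(v)\}^{2^{-n}}.$$

(c) *For every unit vector $e\in\mathbb R^m$, the function $w\mapsto J(u;s'+we)+C|w|^2$ is subharmonic on $\mathbb R^4$.*

PROOF. (a) Integrate by parts, and note that $[u^2/2]=(1-u)\beta+u[u]+\langle u\rangle$.

(b) The integral $\int u_0\,\triangle u_1\cdots\triangle u_j\,\beta^{n-j}$ is symmetric in $u_0,\dots,u_j$. Hence the derivative of $J$ at $u$ in the direction $h$ is $(n+1)\int h[u]^n$. Therefore

$$J(u)-J(v)=(n+1)\int_0^1\!\!\int h\,\big(t[u]+(1-t)[v]\big)^n\,dt\ge\int h[v]^n.$$

With $v=0$, the equality and (a) show that $J$ is bounded.

Put $\Gamma=[u_2]\cdots[u_n]$. The bilinear form $(h,h')\mapsto-\int h\,\triangle h'\,\Gamma$ is symmetric, and its quadratic form is $\int\langle h\rangle\Gamma\ge0$. We have

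$$\int\langle h\rangle\Gamma=\int h([v]-[u])\Gamma\le\int h[v]\Gamma,$$

and similarly $\int\langle u_1-v\rangle\Gamma\le C$. The Cauchy–Schwarz inequality gives

$$\int h[u_1]\Gamma=\int h[v]\Gamma+\int h\,\triangle(u_1-v)\,\Gamma\le C\Big(\int h[v]\Gamma\Big)^{1/2}.$$

Replacing the $u_i$ by $v$ one at a time proves (b).

(c) Work on $\mathbb H\times\mathbb H^k$, with coordinates $(w,r)$. For a test function $b(w)\ge0$ we have $\triangle b=\frac14(\nabla^2b)\,\theta\theta'$, where $\theta,\theta'$ are the generators attached to $w$ and $\nabla^2$ is the Laplacian. Integration by parts gives

$$\frac14\int(\nabla^2b)\,J(u;s'+we)\,dw=\int b\,\big([u]^{k+1}-\beta^{k+1}\big)\ge-C\int b\,dw,$$

since the middle integrand vanishes outside $\mathbb B$. □

Now fix $\lambda\in\mathbb R^n$. Let $\iota$ be the odd derivation that annihilates functions and $\theta_l,\theta'_l$, and satisfies $\iota\eta_l=p_l-\lambda_l$ and $\iota\eta'_l=q_l$. Then $Q=d_0+\iota$ has square zero. Let $\mathcal I(F)$ be the integral over $\mathbb H^n$ of the coefficient of $\prod\eta_l\theta_l\eta'_l\theta'_l$ in $F$. The next lemma is a version of the Bochner–Martinelli formula; compare Andersson (2003).

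**LEMMA 3.** *There is a form $\mathcal B$, locally integrable and continuous off $\lambda$, such that every even $C^1$ form $F$ with compact support and scalar part $F_0$ satisfies*

$$\mathcal I(F)=\pi^{2n}F_0(\lambda)-\mathcal I\big((QF)\mathcal B\big).$$

PROOF. Let $b=\sum\{(\bar p_l-\lambda_l)\eta_l+\bar q_l\eta'_l\}$, so that $Qb=|s-\lambda|^2-\sum(\eta_l\theta_l+\eta'_l\theta'_l)$. Since $\mathcal I\circ Q=0$ on compactly supported forms,

$$\frac d{dt}\,\mathcal I(Fe^{-tQb})=\mathcal I\big((QF)\,b\,e^{-tQb}\big).$$

The top coefficient of $e^{-tQb}$ is $t^{2n}e^{-t|s-\lambda|^2}$, and the other coefficients carry lower powers of $t$. Hence $\mathcal I(Fe^{-tQb})\to\pi^{2n}F_0(\lambda)$ as $t\to\infty$. Take $\mathcal B=\int_0^\infty b\,e^{-tQb}dt$, whose coefficients are $O(|s-\lambda|^{1-4n})$ near $\lambda$. □

### B. Proof of Proposition 2 for $a=1$

**STEP 0.** *Reductions.* The measure $D\,ds$ can be computed with any real basis of the orthogonal complement of $\mathbf x$. Indeed, a change of basis multiplies $D$, and divides the coordinate Lebesgue measure, by the fourth power of its determinant. The statement is thus invariant under $x\mapsto Lx$, $s\mapsto(L^{\mathsf T})^{-1}s$ for invertible real $L$. A change of $c$ translates $Y_1$ and $W$ by the same vector.

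By (H3), we may therefore assume that $\tau$ is carried by $[0,\infty)^n$. From now on $|x|=\sum x_l$ and $c=\mathbb I_{\{|x|\le1\}}$.

Fix $\lambda\in(-\infty,0)^n$, and put $\mu=\mu(x)=1-\lambda\cdot x$, which is comparable with $1+|x|$. By Theorem 25.17 of Sato (1999), $\mathsf Ee^{\lambda\cdot Y_1}=e^K$, where $K=\int(\mu^{-1}-1-c\,\lambda\cdot x)\,d\tau$. Put $H=K+U-\lambda\cdot y$. We shall prove that

$$\sum_{m=0}^n\frac1{m!\,\pi^{2(n-m)}}\int\prod_{i=1}^m\frac{\tau(dx^{(i)})}{\mu(x^{(i)})}\int_{A(\mathbf x)}e^{-H}D\,ds=1. \tag{10}$$

After integration in $g$, (10) says that $\int e^{\lambda\cdot W}e^{-T}d\Lambda=e^K$. A measure is determined by a finite Laplace transform on an open set, so this suffices.

Fix also $t>0$. Put $\chi(h)=(t-h)_+^{2n+2}$ and $\chi_j=(-1)^j\chi^{(j)}$. Constants below do not depend on $\varepsilon\in(0,1]$.

**STEP 1.** *Regularization.* With $w=s\cdot x$, define

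$$\varphi=\frac1{|1-w|^2+\varepsilon^2|x|^2},\qquad\rho=2\varepsilon^2|x|^2\varphi^3.$$

Then $\triangle\varphi=-\rho\,\theta_x\theta'_x$. As a function of $w$, $\rho/\pi^2$ is a probability density on $\mathbb R^4$, radial about $1$. Put

$$y_l^\varepsilon=\int x_l(\varphi-c)\,d\tau\quad(1\le l\le n),\qquad y_0^\varepsilon=\int(\varphi-1-2c\operatorname{Re}w)\,d\tau,$$

$$Z^\varepsilon=\int\min(|x|,|x|^2)\,\varphi\,d\tau,\qquad H^\varepsilon=\int\big(|w-\lambda\cdot x|^2+\varepsilon^2|x|^2\big)\frac\varphi\mu\,d\tau\ge0.$$

The last integrand equals $\mu^{-1}+(2\operatorname{Re}w-1-\lambda\cdot x)\varphi$. With $y^\varepsilon=(y_1^\varepsilon,\dots,y_n^\varepsilon)$, it follows that $H^\varepsilon=K+U^\varepsilon-\lambda\cdot y^\varepsilon$, where

$$U^\varepsilon=2\operatorname{Re}(s\cdot y^\varepsilon)-y_0^\varepsilon=\int(|w|^2+\varepsilon^2|x|^2)\,\varphi\,d\tau\ge0. \tag{11}$$

For bounded $s$ and small $x$ we have $\varphi=1+2\operatorname{Re}w+O(|x|^2)$, and $\tau$ is finite away from the origin. Hence the $y_l^\varepsilon$ are smooth and increase as $\varepsilon\downarrow0$. On bounded sets they are uniformly bounded below, and $Z^\varepsilon\le C+\sum_{l\ge1}y_l^\varepsilon$. Each $-\triangle y_l^\varepsilon$ is positive, and

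$$-\sum_{l=0}^n\triangle y_l^\varepsilon=\int(1+|x|)\,\rho\,\theta_x\theta'_x\,d\tau. \tag{12}$$

The sets $S^\varepsilon=\{H^\varepsilon\le t\}$ lie in one ball $\{|s|\le R\}$. To see this, note that

$$H^\varepsilon\ge\int\mu^{-1}\min\big(1,|w-\lambda\cdot x|^2/|1-w|^2\big)\,d\tau.$$

If $|s|\to\infty$ with $s/|s|\to\sigma$, the integrand tends to $1/\mu$ on $\{\sigma\cdot x\ne0\}$. The integral then tends to infinity by (H2) and Fatou's lemma. It now follows from (11) that $y_0^\varepsilon,\dots,y_n^\varepsilon$ and $Z^\varepsilon$ are uniformly bounded on $S^\varepsilon$.

Let $\mathbb B=\{|s|<R+2\}$. Let $\kappa$ be smooth, with compact support in $\mathbb B$, and equal to $1$ for $|s|\le R+1$. For $v=y_l^\varepsilon$ and $\gamma=\kappa\,d_0v-2d_0\kappa$,

$$\triangle(\kappa^2e^{-v})=e^{-v}\{\gamma\gamma^*-\kappa^2\triangle v-4\langle\kappa\rangle+\triangle\kappa^2\}\ge-C\beta.$$

So, for a small constant $c_0>0$, the functions $u_l^\varepsilon=c_0\kappa^2\exp(-y_l^\varepsilon)$, $0\le l\le n$, belong to $\mathcal U$. They decrease as $\varepsilon\downarrow0$. On $S^\varepsilon$ we have

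$$P:=\beta+\sum_{l=0}^n\big(\langle y_l^\varepsilon\rangle-\triangle y_l^\varepsilon\big)\le C\sum_{l=0}^n[u_l^\varepsilon]. \tag{13}$$

Lemma 2(a) then gives $\int_{S^\varepsilon}P^n\le C$.

**STEP 2.** *An almost closed form.* Put $\Omega=H^\varepsilon-\omega-\Theta$, where

$$\omega=\sum_{l=1}^n(\eta_l\,d_0y_l^\varepsilon+\eta'_l\,d_1y_l^\varepsilon),\qquad\Theta=\int\frac\rho\mu\,\eta_x\theta_x\eta'_x\theta'_x\,d\tau.$$

Define $\chi(\Omega)=\sum_{j\le2n}\chi_j(H^\varepsilon)(\omega+\Theta)^j/j!$. This form is $C^1$ and is supported in $S^\varepsilon$. We claim that

$$\mathcal I(\chi(\Omega))\to\pi^{2n}\chi(0)\qquad(\varepsilon\downarrow0). \tag{14}$$

Direct differentiation gives

$$d_0\varphi=\varphi^2\{(1-p\cdot x)\theta_x-(q\cdot x)\theta'_x\},\qquad d_1\varphi=\varphi^2\{(1-\bar p\cdot x)\theta'_x+(\bar q\cdot x)\theta_x\},$$

and hence the basic identity

$$d_0\{(2\operatorname{Re}w-1-\lambda\cdot x)\varphi\}=(p\cdot x-\lambda\cdot x)\,d_0\varphi+(q\cdot x)\,d_1\varphi+\varepsilon^2|x|^2\varphi^2\theta_x.$$

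Also $d_0\omega=\int\rho\,\eta'_x\theta_x\theta'_x\,d\tau$. Moreover $d_0\Theta=0$, because $d_0\rho$ is a combination of $\theta_x$ and $\theta'_x$. Therefore $Q\Omega=\Xi_1-\Xi_2$, where

$$\Xi_1=d_0H^\varepsilon-\iota\omega=\int\varepsilon^2|x|^2\varphi^2\,\theta_x\,d\tau,$$

$$\Xi_2=d_0\omega+\iota\Theta=\int\frac\rho\mu\{(1-p\cdot x)\eta'_x+(q\cdot x)\eta_x\}\,\theta_x\theta'_x\,d\tau.$$

Since $H^\varepsilon(\lambda)=O(\varepsilon^2)$, Lemma 3 reduces (14) to showing that $\mathcal I\big(\chi'(\Omega)(\Xi_1-\Xi_2)\mathcal B\big)\to0$.

On a small fixed ball around $\lambda$ we have $|1-w|\ge(1+|x|)/C$. There the coefficients of $\Omega$ are bounded, and those of $\Xi_1,\Xi_2$ are $O(\varepsilon^2)$. This ball contributes $O(\varepsilon^2)$.

On the rest of $S^\varepsilon$, $\mathcal B$ is bounded. Expand in the generators $\eta,\eta'$. Each term is a bounded function times a product of factors of three kinds:

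- one-forms $\gamma$ among $\theta_l,\theta'_l,d_0y_l^\varepsilon,d_1y_l^\varepsilon$, for which $\gamma\gamma^*\le P$;
- positive forms $\int x_lx_{l'}\mu^{-1}\rho\,\theta_x\theta'_x\,d\tau$, which are at most $CP$ by (12);
- exactly one factor coming from $\Xi_1$ or $\Xi_2$.

For $\Xi_1$, the Cauchy–Schwarz inequality gives, for every $v\in\mathbb R^n$,

$$\Big(\int\varepsilon^2|x|^2\varphi^2\,v\cdot x\,d\tau\Big)^2\le\varepsilon^2Z^\varepsilon\int(1+|x|)\,\rho\,(v\cdot x)^2\,d\tau.$$

By (12), $(\Xi_1/\varepsilon)(\Xi_1/\varepsilon)^*\le CP$ on $S^\varepsilon$.

For $\Xi_2$, apply Lemma 1 for each $x$ and then integrate. This replaces the factor by the positive form $\int|x|\,|1-w|\,\mu^{-1}\rho\,\theta_x\theta'_x\,d\tau$. The part where $|1-w|\le\sqrt\varepsilon\,\mu$ is at most $\sqrt\varepsilon\,P$. On the remaining part,

$$|x|^3|1-w|\,\mu^{-1}\rho\le2\varepsilon^2|x|^5|1-w|^{-3}\mu^{-1}\varphi\le2\sqrt\varepsilon\,|x|^5\mu^{-4}\varphi,$$

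so that part is at most $C\sqrt\varepsilon\,Z^\varepsilon\beta$.

By Lemma 1, every term is bounded by $C\sqrt\varepsilon\,P^n$. Since $\int_{S^\varepsilon}P^n\le C$, (14) follows.

**STEP 3.** *The top coefficient.* The part of $\chi(\Omega)$ of top degree is

$$\sum_{m=0}^n\chi_{2n-m}(H^\varepsilon)\,\frac{\Theta^m}{m!}\,\frac{\omega^{2k}}{(2k)!},\qquad k=n-m.$$

Write $\Theta^m$ as an integral over $\mathbf x$. Linearly dependent $m$-tuples contribute zero. For an independent one, choose real orthonormal coordinates $s=(s',r)\in\mathbb H^m\times\mathbb H^k$ whose first $m$ axes span $\mathbf x$.

The product of the $m$ factors $\eta_x\theta_x\eta'_x\theta'_x$ is $V^4\prod_{l\le m}\eta_l\theta_l\eta'_l\theta'_l$, where $V$ is the volume spanned by $\mathbf x$. The number $V^4$ is also the Jacobian of $s'\mapsto(w_1,\dots,w_m)$, where $w_i=s\cdot x^{(i)}$. By (9), the coefficient of the remaining generators in $\omega^{2k}/(2k)!$ is

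$$D^\varepsilon=\operatorname{Sdet}\int x^\perp(x^\perp)^{\mathsf T}(1-w)\,\varphi^2\,d\tau.$$

Put $F^\varepsilon=\chi_{2n-m}(H^\varepsilon)D^\varepsilon\ge0$. Let $\nu^\varepsilon$ be the law of $s'$ under which the $w_i$ are independent, each with the density $\rho/\pi^2$ corresponding to $x^{(i)}$. Then

$$\mathcal I(\chi(\Omega))=\sum_{m=0}^n\frac{\pi^{2m}}{m!}\int L^\varepsilon(\mathbf x)\prod_{i=1}^m\frac{\tau(dx^{(i)})}{\mu(x^{(i)})},\qquad L^\varepsilon(\mathbf x)=\iint F^\varepsilon(s',r)\,dr\,\nu^\varepsilon(ds'). \tag{15}$$

By (13) and Lemma 2(a), applied on $\mathbb H^k$, we have $\int F^\varepsilon dr\le C$ uniformly in $s'$ and $\mathbf x$. If $|x^{(i)}|\le1/(2R)$, then $F^\varepsilon$ vanishes unless $|w_i-1|\ge1/2$, an event of probability $O(|x^{(i)}|^2)$. Hence

$$L^\varepsilon(\mathbf x)\le C\prod_{i=1}^m\min(1,|x^{(i)}|^2). \tag{16}$$

**STEP 4.** *The limit of $L^\varepsilon(\mathbf x)$.* Fix $\mathbf x$, and write $A(\mathbf x)=\{s'=s'_0\}$. We claim that

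$$L^\varepsilon(\mathbf x)\to\int_{A(\mathbf x)}\chi_{2n-m}(H)\,D\,ds. \tag{17}$$

We first show that $F^\varepsilon$ converges to the integrand almost everywhere on $A(\mathbf x)$. Let $Z=\lim Z^\varepsilon$. Where $Z=\infty$, the integral defining $y$ diverges and $H^\varepsilon\to\infty$, so both the limit and the integrand are zero. Where $Z<\infty$, the integrals (3) converge absolutely and $H^\varepsilon\to H\ge0$.

Suppose $Z(s^\circ)<\infty$ at some point $s^\circ\in A(\mathbf x)$. Measure $r$ from $s^\circ$, so that $1-w=b-r\cdot x^\perp$ with $b=1-s^\circ\cdot x$. For each $R'$,

$$\int_{|r|\le R'}|x^\perp|\,|b-r\cdot x^\perp|^{-3}\,dr\le C|b|^{-2}.$$

This is clear if $|b|\ge2R'|x^\perp|$. Otherwise the integral is at most $C|x^\perp|^{-2}$, because $|w|^{-3}$ is locally integrable on $\mathbb R^4$, and the bound again follows. Multiply by $|x^\perp|$ and integrate over $x$ bounded away from $0$; small $x$ are covered by (H1). We find that (4) converges absolutely almost everywhere on $A(\mathbf x)$. At those points $D^\varepsilon\to D$ by dominated convergence.

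Next we estimate the differences of the $F^\varepsilon$ in $L^1$. On $S^\varepsilon$, the values $y_l^\varepsilon=-\log(u_l^\varepsilon/c_0)$ stay in a fixed compact interval. By (11), $H^\varepsilon$ is a fixed smooth function of $s$ and these values. Insert smooth cutoffs in $s$ and in the $y_l^\varepsilon$ that equal $1$ on these ranges and vanish for $|s|>R+1$. This writes $F^\varepsilon$ as a finite sum of terms

$$G(s,u_0^\varepsilon,\dots,u_n^\varepsilon)\,\gamma_1\cdots\gamma_{2k}.$$

Here $G$ is bounded, Lipschitz and independent of $\varepsilon$. Each $\gamma_i$ is one of the forms $d_0u_l^\varepsilon,d_1u_l^\varepsilon$, taken in the variable $r$.

For $\varepsilon<\delta$, put

$$h_l=u_l^\delta-u_l^\varepsilon\ge0,\qquad P'=\sum_l\big(\langle u_l^\varepsilon\rangle+\langle u_l^\delta\rangle\big),\qquad E(s')=\sum_l\{J(u_l^\delta;s')-J(u_l^\varepsilon;s')\}.$$

Change one factor at a time and apply Lemma 1, dividing $d_0h_l$ or $d_1h_l$ by an arbitrary $\sigma>0$. Since $\langle h_l\rangle^2=0$, we obtain

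$$|F^\varepsilon-F^\delta|\le C\sum_l\big\{(h_l+\sigma)P'^k+\sigma^{-1}\langle h_l\rangle P'^{k-1}\big\}.$$

Lemma 2(a),(b) and optimization in $\sigma$ give

$$\int|F^\varepsilon-F^\delta|(s',r)\,dr\le C\,E(s')^{2^{-k-1}}. \tag{18}$$

For $k=0$, (18) follows directly from the Lipschitz property of $G$.

The numbers $J(u_l^\varepsilon;s'_0)$ are monotone and bounded, so they have limits $J_l$. By (18), $F^\varepsilon(s'_0,\cdot)$ is Cauchy in $L^1$. Thus $\int F^\delta(s'_0,r)\,dr$ tends to the right side of (17) as $\delta\downarrow0$.

It remains to deal with the average over $\nu^\varepsilon$. The event that $|w_i-1|\le\sqrt\varepsilon$ for all $i$ has probability tending to $1$. Given this event, the $w_i$ are still independent and radial about $1$. Varying one $w_i$ moves $s'$ in a direction of the kind allowed in Lemma 2(c). The sub-mean inequality, applied in each $w_i$ in turn, and the boundedness of $J$ give

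$$\int J(u;s')\,\nu^\varepsilon(ds')\ge J(u;s'_0)-o(1),$$

uniformly in $u\in\mathcal U$. Apply this with $u=u_l^\varepsilon$. For fixed $\delta$, the function $J(u_l^\delta;\cdot)$ is bounded and continuous. Hence

$$\limsup_{\varepsilon\downarrow0}\int E\,d\nu^\varepsilon\le\sum_l\{J(u_l^\delta;s'_0)-J_l\},$$

and the right side tends to $0$ with $\delta$. The function $s'\mapsto\int F^\delta dr$ is also bounded and continuous. By (18) and Jensen's inequality,

$$\lim_{\delta\downarrow0}\ \limsup_{\varepsilon\downarrow0}\Big|L^\varepsilon(\mathbf x)-\int F^\delta(s'_0,r)\,dr\Big|=0.$$

This proves (17).

**STEP 5.** *Conclusion.* By (16) and (H1), dominated convergence applies in (15). Together with (14) and (17), it gives

$$\sum_{m=0}^n\frac1{m!\,\pi^{2(n-m)}}\int\prod_{i=1}^m\frac{\tau(dx^{(i)})}{\mu(x^{(i)})}\int_{A(\mathbf x)}\chi_{2n-m}(H)\,D\,ds=t^{2n+2}$$

for every $t>0$. All terms are nonnegative. Integrate against $e^{-t}dt/(2n+2)!$. For $h\ge0$ and $j\le2n$, this turns $\chi_j(h)$ into $e^{-h}$, and it turns the right side into $1$. We obtain (10). □
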